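# Worst-Case Performance of the Restricted Reflect Heuristic for Bin Packing and Cutting Stock Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a heuristic of Delorme and Iori that converts the patterns of an optimal linear programming (LP) solution into arcs of the reflect formulation, and then solves reflect on those arcs. We show that its worst-case additive error is $\Theta(\log m)$, where $m$ is the number of item types. The error of the classical restricted master heuristic on the same patterns is $\Theta(m)$. The upper bound follows from a general property: if the loss arcs are kept, reflect on any feasible set of item arcs has an integer solution within $4\log_2 m+10$ bins of its rounded-up relaxation value, whatever the capacity and the demands. The lower bound refers to the item order prescribed by Delorme and Iori. It holds on 3-partition instances whose optimal LP solution is unique and whose optimum exceeds the LP value by exactly one bin.

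**Keywords:** bin packing, cutting stock, reflect, restricted master, worst-case analysis, discrepancy.

## 1 Introduction

In the *cutting stock problem* (CSP), given numbers of items of $m$ different widths must be placed in as few identical bins as possible. The *bin packing problem* (BPP) is the same problem with the items listed one by one. Most successful methods start from the LP relaxation of the pattern model of Gilmore and Gomory (1961), and must then turn a fractional solution into a packing. The simplest option, the *restricted master heuristic*, imposes integrality on the patterns at hand.

Delorme and Iori (2017) proposed an alternative based on *reflect*, their flow formulation on half of the bin. They create one arc for each item of each available pattern and solve reflect on the resulting network. We call this the *restricted reflect heuristic*. They observed that it is never worse than the restricted master. In their tests with the patterns of the LP optimum, its average gap was at most 1.0 bins on every benchmark set, whereas that of the restricted master reached 8.8. We ask how many bins this heuristic can lose in the worst case.

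The known rounding theorems do not answer the question, because they move items to positions that the restricted network may not contain. Karmarkar and Karp (1982) lose $O(\log^2 z_{opt})$ bins, where $z_{opt}$ is the optimum, by putting items in the places of larger ones. Eisenbrand et al. (2013) proved that, for some fractional solutions on $n$ items, all methods that combine the given patterns with such replacements lose $\Omega(\log^2 n)$ bins. Rothvoss (2013) passed this barrier by gluing small items together. Hoberg and Rothvoss (2017) reached $O(\log z_{opt})$ by alternating a reconstruction of the patterns with a randomized discrepancy algorithm.

On the negative side, OpenAI (2026) showed that the gap between $z_{opt}$ and the LP value is unbounded, and Doron-Arad (2026) obtained a gap of $\Omega(\log^* z_{opt})$ with three items per bin. Such gaps affect the optimum as well, so they do not measure the error of a heuristic.

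Our results are the following:

- We prove that every feasible subnetwork of reflect that keeps the loss arcs has additive integrality gap $O(\log m)$, with small explicit constants. For the complete network this order follows from Hoberg and Rothvoss (2017). What is new is that it survives the deletion of arbitrary item arcs;
- We deduce that the restricted reflect heuristic, without any modification, uses at most $z_{opt}+4\log_2m+10$ bins;
- We build instances with a unique LP optimum on which the heuristic, applied to the patterns of that optimum, uses $z_{opt}+\Omega(\log m)$ bins. The restricted master uses $z_{opt}+\Omega(m)$ bins on the same instances.

Section 2 describes the models and the heuristics. Section 3 presents the guarantee, Section 4 the matching instances, and Section 5 some open questions. The proofs are collected in the appendix.

## 2 The CSP, reflect, and the restricted heuristics

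### 2.1 Problem and notation

An instance has a capacity $c$ and $m$ item types, with integer widths $0<w_j<c$ and integer demands $d_j\ge1$. A *pattern* is a multiset of items of total width at most $c$, and it is *full* if this width equals $c$. Formulation $F_{PR}$ covers the demands with the fewest patterns, using only patterns with at most $d_j$ items of each type $j$.

For a formulation $F$, we write $z(F)$ for its optimal value and $L(F)$ for the value of its continuous relaxation. We set $L=L(F_{PR})$. The symbol $[\cdot]$ is 1 if the enclosed condition holds and 0 otherwise.

### 2.2 Reflect on a given set of arcs

An *item arc* of type $j$ is either a *standard* arc $(u,v,s)$, with $u\geq 0$ and $v=u+w_j\le c/2$, or a *reflected* arc $(u,v,r)$, with $0\le u\le v<c/2$ and $u+w_j+v=c$.

Let $\mathcal I$ be a finite set of item arcs, and let $\mathcal V$ consist of their endpoints, $0$, and $c/2$. We add a standard *loss arc* from each vertex to the next one, and the reflected loop $(c/2,c/2,r)$. Let $\mathcal I_j$ be the arcs of type $j$ and $\mathcal A_r$ the reflected arcs, loop included. Let $\delta_s^-(v)$ and $\delta_r^-(v)$ be the standard and reflected arcs entering $v$, and $\delta^+(v)$ all arcs leaving $v$. With $\xi(\cdot)$ denoting the total flow on a set of arcs, the model is

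$$(F_{RE}(\mathcal I))\qquad \min\ z=\xi(\mathcal A_r) \tag{1}$$

$$\xi(\delta_s^-(v))=\xi(\delta_r^-(v))+\xi(\delta^+(v))\qquad v\in\mathcal V\setminus\{0\} \tag{2}$$

$$\xi(\delta^+(0))=2z \tag{3}$$

$$\xi(\mathcal I_j)\ge d_j\qquad j=1,\dots,m, \tag{4}$$

with $\xi$ non-negative and integer. A bin corresponds to a *colliding pair*. This is a reflected arc $(u,v,r)$ together with two paths of standard arcs, one from $0$ to $u$ and one from $0$ to $v$.

### 2.3 The two heuristics

Let $P_{base}$ be the patterns with positive value in a basic optimal solution of the relaxation of $F_{PR}$. Let $P_{LP}\supseteq P_{base}$ be all patterns produced by column generation. For a set $Q$ of patterns, the restricted master heuristic solves $F_{PR}(Q)$, which has only the columns in $Q$. The restricted reflect heuristic represents each pattern of $Q$ by one colliding pair and solves (1)–(4) on the item arcs obtained. We call this model $F_{RE}(Q)$. Both models are assumed to be solved to optimality.

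Our upper bound holds for any representation of the patterns. The lower bound uses the rule of Delorme and Iori (2017, Section 4.1 and proof of Proposition 5). Items are appended to a first path by non-increasing width until $c/2$ is reached, and the remaining ones form the second path. If this would create a reflected arc with $u>v$, the item concerned starts the second path instead. Each later item then joins the first path if at least half of it fits before $c/2$, and the second path otherwise. A full pattern with three widths $c/2>w>w'>w''$ thus gives the arcs

$$(0,w,s),\qquad(0,w',s),\qquad(w',w,r). \tag{5}$$

**Example 1** *Take $c=60$ and one item of each width $21,22,\dots,26$.*

Here $L=3$. A basic optimal solution gives value $1/2$ to the three pairs within $\{21,22,23\}$ and to the three pairs within $\{24,25,26\}$. The restricted master needs four bins. The reflect network has the six item arcs $(0,w_j,s)$. Any two of them form a bin through the loss arcs and the loop, so three bins suffice.

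## 3 A logarithmic guarantee

We first eliminate the flow conservation constraints. For a non-negative vector $y$ on $\mathcal I$ and $0\le t<c/2$, define the *load*

$$\ell_y(t)=\sum_{(u,v,s)\in\mathcal I}y_{uvs}\big([t\ge u]-[t\ge v]\big)+\sum_{(u,v,r)\in\mathcal I}y_{uvr}\big([t\ge u]+[t\ge v]\big).$$

The next lemma adapts to reflect the known correspondence between arc-flow and position-indexed models (see Valério de Carvalho 2002).

**Lemma 1** *The vector $y$ extends to a non-negative solution of (1)–(3) of value $z$ if and only if $\ell_y(t)\le2z$ for all $t$. If $y$ and $z$ are integer, then so is the extension.*

*Proof.* See Appendix A. □

It is therefore enough to round the item arcs without increasing the load by much. Since their number is not bounded in terms of $m$, we round them in groups.

A *piece* is either a *single*, which is one item arc, or a *block*, which is a sequence of successive item arcs on a standard path. The *profile* $f_i(t)$ of piece $i$ is $[t\ge u]+[t\ge v]$ for a reflected single $(u,v,r)$. For any other piece it is $[t\ge u]-[t\ge v]$, where $u$ is the first tail and $v$ the last head. The profile is non-negative and bounds the load of the arcs in the piece.

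Let $a_{ji}$ be the number of arcs of type $j$ in piece $i$. For a vector $x\ge0$ on a family of pieces, we call $\sum_ia_{ji}x_i$ the *coverage* of type $j$, and we set $\Phi_x=\sum_ix_if_i$.

**Lemma 2** *Suppose that $x$ has at most $4n$ fractional components, for a positive integer $n$. In polynomial time one can find $x'$, with $\lfloor x_i\rfloor\le x'_i\le\lceil x_i\rceil$ for all $i$, such that:*

*(i) all coverages are unchanged;*

*(ii) $\Phi_{x'}(t)\le\Phi_x(t)+4$ for all $t$;*

*(iii) $x'$ has at most $n+m'$ fractional components, where $m'$ is the number of types occurring in the pieces on which $x'$ is fractional.*

*Proof.* See Appendix B. □

The proof freezes a few prefix sums and moves to a vertex. This is the idea used by Bohus (1990) for permutations and by Eisenbrand et al. (2013) for monotone matrices. On patterns, its error grows with the number of items per bin. On pieces the error is constant, because every profile has only two steps.

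Algorithm 1 applies the lemma in two phases. Its blocks play a role similar to that of the glued items of Rothvoss (2013), but they stay where they are in the network.

**Algorithm 1** `RoundReflect`

1. Decompose the given fractional solution into colliding pairs. Keep at most $m$ of them, with weights $\lambda_p$ that still cover the demands and have no larger sum. Let $N_j$ be the number of occurrences of type $j$ in these pairs.
2. Cut the pairs into singles and blocks so that no block has more than $N_j/(3m^2)$ arcs of any type $j$. Give each piece of pair $p$ the value $\lambda_p+1/m$.
3. Apply Lemma 2 until at most $3m$ pieces are fractional.
4. Round all blocks down. Then decrease fractional singles until every coverage is rounded down to an integer.
5. Apply Lemma 2 until at most two singles are fractional. If two remain, round one up and the other down.
6. Recover the flow by Lemma 1.

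**Proposition 1** *Let $\mathcal I$ be any set of item arcs for which the relaxation of $F_{RE}(\mathcal I)$ is feasible. Then*

$$z(F_{RE}(\mathcal I))\le\lceil L(F_{RE}(\mathcal I))\rceil+4\log_2m+10 .$$

*Algorithm 1 attains this bound deterministically, in time polynomial in the encoding size of the model.*

*Proof.* See Appendix C. □

**Proposition 2** *For every CSP instance and every fixed representation of the patterns by colliding pairs,*

$$z(F_{RE}(P_{LP}))\le z(F_{RE}(P_{base}))\le\lceil L\rceil+4\log_2m+10 .$$

*Proof.* See Appendix C. □

The argument applies to any feasible fractional pattern solution, with its value in place of $L$. In particular, it loses $O(\log n)$ bins on the solutions for which Eisenbrand et al. (2013) proved their $\Omega(\log^2n)$ barrier.

## 4 Instances with logarithmic error

Our instances rest on the three permutations of Newman et al. (2012). For $\sigma\in\mathbb Z_3$, let $\prec_\sigma$ be the lexicographic order on $\mathbb Z_3^k$ in which the digits are ranked $\sigma,\sigma+1,\sigma+2$. The next lemma is theirs, with the extension to odd values noted by Eisenbrand et al. (2013). We include a proof for completeness.

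**Lemma 3** *Let $\psi$ assign odd integers to the elements of $\mathbb Z_3^k$, with sum $T$. There are initial segments $Q_\sigma$ of $\prec_\sigma$, possibly empty, such that*

$$\psi(Q_0)+\psi(Q_1)+\psi(Q_2)\ge k+2+\min\{T,2T\}.$$

*Proof.* See Appendix D. □

Eisenbrand et al. (2013) turned these orders into an instance by creating one item for every two consecutive entries. We borrow this device. In their instance, however, every triple of items fits in a bin, so the difficult LP solution is only one of many optimal ones. We need it to be the only one, and to remain difficult when its arcs are recombined.

Fix $k\ge1$. Let $J=(\mathbb Z_3^k\times\mathbb Z_3)\cup\{*\}$ and $g=|J|/2=(3^{k+1}+1)/2$. For each $\sigma\in\mathbb Z_3$, we build a list of $J$ by scanning the elements $x\in\mathbb Z_3^k$ in the order $\prec_\sigma$:

- for the first, third, fifth, … element, we write $(x,\sigma+1),(x,\sigma+2),(x,\sigma)$;
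- for the others, we write $(x,\sigma),(x,\sigma+1),(x,\sigma+2)$;
- at the end, we write $*$.

We cut list $\sigma$ into $g$ consecutive *couples*, and let $\nu_\sigma(i)\in\{1,\dots,g\}$ be the number of the couple containing $i$. Set

$$\eta_i=g\,\nu_0(i)+\nu_1(i),\qquad M=10g^3,\qquad c=300M.$$

Instance $E_k$ has one item of each of the following widths, for $h=1,\dots,g$ and $i\in J$:

$$\begin{array}{lll}
A_h=102M+gh, & B_h=106M+h, & D_h=101M-g^2h,\\
A'_h=109M+gh, & B'_h=111M+h, & D'_h=113M-g^2h,\\
C_i=92M-\eta_i,\quad & C'_i=80M-\eta_i,\quad & Y_i=107M+\eta_i+g^2\nu_2(i).
\end{array}$$

**Proposition 3** *Instance $E_k$ has $m=18\cdot3^k+6$ distinct widths, all in $(c/4,c/2)$, and $c<2m^3$. Moreover:*

*(i) $L=m/3$, and the optimal LP solution is unique;*

*(ii) $z_{opt}=L+1$;*

*(iii) $z(F_{PR}(P_{base}))\ge L+3^k$;*

*(iv) with the arcs (5), $z(F_{RE}(P_{base}))\ge L+(k-3)/16$.*

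*Proof.* See Appendix E. □

Rounding up a basic solution shows that $z(F_{PR}(P_{base}))\le L+m$ always holds. Propositions 2 and 3 thus determine the order of both errors. Over instances with at most $m$ types,

$$\max\big(z(F_{PR}(P_{base}))-z_{opt}\big)=\Theta(m),\qquad\max\big(z(F_{RE}(P_{base}))-z_{opt}\big)=\Theta(\log m).$$

The same instances show where the advantage of reflect comes from.

**Remark 1** *Proposition 1 fails if the loss arcs are deleted, even when the LP solution uses none of them.*

Indeed, a colliding pair without loss arcs is a full pattern. Appendix E shows that the full patterns of $E_k$ are exactly those of $P_{base}$. Deleting the loss arcs therefore leaves the relaxation value at $L$, but raises the integer value to at least $L+3^k$.

## 5 Conclusions and future research

Passing from the patterns of an LP optimum to their reflect arcs reduces the worst-case error from linear to logarithmic in the number of item types. The guarantee extends to any rule for selecting item arcs that preserves a good fractional solution, provided that the chain of loss arcs is retained.

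Three questions remain open. Our lower bound concerns $P_{base}$, and we do not know whether some pricing rule gives $F_{RE}(P_{LP})$ a smaller worst-case error. It also uses the item order (5), and adding the arcs of several orders of each pattern might help. Finally, we do not know whether, for the rule of Section 2.3, the error can be bounded by a function of $z_{opt}$ alone.

## Appendix A Proof of Lemma 1

The load is constant between consecutive vertices, so we only consider $t\in\mathcal V\setminus\{c/2\}$. Let $\varphi(t)$ be the flow on the standard arcs $(u,v,s)$ with $u\le t<v$, loss arc included. Adding (3) and the equations (2) for $0<v\le t$ gives

$$\varphi(t)+\sum_{(u,v,r)\in\mathcal I}y_{uvr}\big([t\ge u]+[t\ge v]\big)=2z. \tag{6}$$

This says that the loss arc leaving $t$ carries $2z-\ell_y(t)$ units. The condition is thus necessary.

Conversely, give each loss arc this flow, so that (6) holds. The equation for $t=0$ is (3), and differences of consecutive equations give (2) for $v<c/2$.

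Let $\rho$ be the total flow on reflected item arcs. At the last vertex before $c/2$, equation (6) shows that the standard flow entering $c/2$ is $2(z-\rho)$, so $z\ge\rho$. Giving the loop the flow $z-\rho$ satisfies both (1) and the equation (2) at $c/2$. All these flows are integer when $y$ and $z$ are. □

## Appendix B Proof of Lemma 2

Each profile is a sum of two *steps* of the form $\pm[t\ge\tau]$. Sort the at most $8n$ steps of the fractional pieces by their location $\tau$, breaking ties arbitrarily.

For $h=0,\dots,8n$, let $G_h$ be the sum of $\pm(x'_i-x_i)$ over the first $h$ steps, each taken with its own sign and piece $i$. If there are fewer than $h$ steps, take all of them. For every $t$, the difference $\Phi_{x'}(t)-\Phi_x(t)$ equals some $G_h$.

Consider the polytope in the variables $x'$ defined by the bounds $\lfloor x_i\rfloor\le x'_i\le\lceil x_i\rceil$, the $m$ equations in (i), and

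$$G_8=G_{16}=\dots=G_{8n}=0 .$$

It contains $x$. Let $x'$ be one of its vertices.

We have $G_0=0$ and $|G_h-G_{h-1}|\le1$. Every $h$ is within distance 4 of one of $0,8,\dots,8n$, which proves (ii).

The fractional components of $x'$ lie strictly between their bounds, so their columns in the system of equations are linearly independent. These columns are zero outside $n+m'$ rows, which proves (iii). □

## Appendix C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Start from an optimal solution $\bar\xi$ of the relaxation, of value $\bar z$. We follow the steps of Algorithm 1.

**Step 1.** The standard arcs form an acyclic network. By (2), the excess of standard flow at $v\ne0$ equals the flow on the reflected arcs with an end at $v$, the loop being counted twice. Decompose the standard flow into paths from $0$. Assign to each reflected arc $(u,v,r)$ an amount $\bar\xi_{uvr}$ of paths ending at $u$, and the same amount of paths ending at $v$. If $u=0$, use the empty path.

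Matching the two amounts yields polynomially many colliding pairs, of total weight $\bar z$, that cover the demands. A basic optimal solution of the covering LP over these pairs uses at most $m$ of them and has $\sum_p\lambda_p\le\bar z$.

**Step 2.** Let $K=3m^2$. The reflected item arc of a pair, if any, becomes a single. Scan the item arcs of each standard path, adding them to a current block. When the next arc, of type $j$, would give the block more than $N_j/K$ arcs of that type, close the block, make that arc a single, and open a new block. Empty blocks are discarded.

A standard single of type $j$ and the block just before it together contain more than $N_j/K$ occurrences of $j$. These groups are disjoint, so each type has fewer than $K$ standard singles. The number of blocks exceeds that of standard singles by at most $2m$, and there are at most $m$ reflected singles. Hence there are at most $6m^3+3m$ pieces.

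The profiles of the pieces of one pair sum to at most 2 at every $t$. The initial vector $x$ therefore has $\Phi_x\le2\bar z+2$. Its coverage of type $j$ is at least $d_j+N_j/m$.

**Step 3.** Let $\alpha=\lceil\log_4(6m^2)\rceil$, so that at most $(4^\alpha+4)m$ pieces are fractional. For $e=\alpha,\alpha-1,\dots,1$, apply Lemma 2 with $n=(4^{e-1}+1)m$. After this application at most $(4^{e-1}+2)m$ pieces are fractional, which permits the next one. At the end at most $3m$ are fractional, and $\Phi_x$ has grown by at most $4\alpha$.

**Step 4.** Rounding the blocks down lowers the coverage of type $j$ by at most $3m\cdot N_j/K=N_j/m$, so it remains at least $d_j$. All fractional pieces are now singles. We decrease them, not below their integer parts, until each coverage equals its own integer part. This is still at least $d_j$, and neither operation increases $\Phi_x$.

**Step 5.** From now on all coverages are integer. Every type with a fractional single thus has at least two of them. If Lemma 2 returns $N'$ fractional components, then $m'\le N'/2$, and (iii) gives $N'\le2n$.

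Let $\beta=\lceil\log_2(3m)\rceil$. For $e=\beta,\beta-1,\dots,2$, the lemma with $n=2^{e-2}$ reduces the number of fractional singles from at most $2^e$ to at most $2^{e-1}$. If any remain at the end, there are two of them, of the same type, and their fractional parts sum to 1. Rounding one up and the other down preserves the coverage. In this step $\Phi_x$ grows by at most $4(\beta-1)+2$.

**Step 6.** Take $x_i$ copies of the arcs of each piece $i$. The resulting integer vector $y$ on $\mathcal I$ satisfies (4), and

$$\ell_y\le\Phi_x\le2\bar z+4\alpha+4\beta .$$

Lemma 1 gives an integer solution of value $\lceil\bar z\rceil+2\alpha+2\beta$, where

$$2\alpha+2\beta<\log_2(6m^2)+2\log_2(3m)+4<4\log_2m+10 .$$

The algorithm performs one flow decomposition and solves $O(\log(m+1))$ LPs of polynomial size. The data also stay of polynomial size. Each LP of Lemma 2 has an integer matrix of polynomial size and integer bounds, so it multiplies the common denominator of $x$ by at most one subdeterminant. □

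*Proof of Proposition 2.* The item arcs of a colliding pair have load at most 2. Weighting the pairs of $P_{base}$ by their LP values gives a vector that satisfies (4) and has load at most $2L$. Lemma 1 yields $L(F_{RE}(P_{base}))\le L$, and Proposition 1 gives the second inequality. Lemma 1 also shows that adding item arcs cannot increase the optimum, which gives the first. □

## Appendix D Proof of Lemma 3

We use induction on $k$. For $k=0$, take three complete segments if $T>0$, and three empty ones if $T<0$.

For $k\ge1$, split $\mathbb Z_3^k$ into three parts according to the first digit $b$. Their sums $T_b$ are odd. In the three orders, part $b$ is preceded respectively by nothing, by part $b-1$, and by parts $b+1$ and $b-1$. Apply the induction hypothesis inside part $b$ and prepend the preceding parts. This gives three initial segments of total value at least $k+1+W_b$, where

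$$W_b=\min\{T_b,2T_b\}+2T_{b-1}+T_{b+1}.$$

Two of the three sums have the same sign. If they are positive, choose $b$ with $T_{b-1},T_b>0$, so that $W_b=T+T_{b-1}\ge T+1$. If they are negative, choose $b$ with $T_b,T_{b+1}<0$, so that $W_b=2T-T_{b+1}\ge2T+1$. In both cases $W_b\ge\min\{T,2T\}+1$. □

## Appendix E Proof of Proposition 3

List $\sigma$ contains the couple $\{(x,\sigma+1),(x,\sigma+2)\}$ for every $x$. Its other couples have the form $\{(x,\sigma),(x',\sigma)\}$ or $\{(x,\sigma),*\}$. This has two consequences:

(a) no couple occurs in two lists, so the numbers $\eta_i$ are distinct;

(b) any two of $(x,0),(x,1),(x,2)$ form a couple in some list.

Note also that $|\eta_i-\eta_{i'}|<g^2$ for all $i,i'\in J$.

Each width differs from the multiple of $M$ in its definition by at most $g^3+g^2+g\le M/5$. Together with (a), this shows that the widths are distinct and lie in $(c/4,c/2)$. Their number is $m=12g=18\cdot 3^k+6$, and $c=3000g^3<2m^3$.

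**Proof of (i).** For each $i\in J$, the following patterns are full:

$$\begin{array}{ll}
p_i=\{A_{\nu_0(i)},B_{\nu_1(i)},C_i\},\qquad & q_i=\{D_{\nu_2(i)},Y_i,C_i\},\\
p'_i=\{A'_{\nu_0(i)},B'_{\nu_1(i)},C'_i\}, & q'_i=\{D'_{\nu_2(i)},Y_i,C'_i\}.
\end{array}$$

Each item lies in exactly two of these $8g$ patterns. Giving all of them value $1/2$ covers the items without waste, so $L=4g=m/3$. It follows that every optimal LP solution uses only full patterns and covers each item exactly once.

We check that there are no other full patterns, even if repeated items are allowed. A full pattern has three items, and their coefficients of $M$ sum to 300. After subtracting 100, the available coefficients are $-20,-8,1,2,6,7,9,11,13$. The only triples with sum zero are

$$(2,6,-8),\quad(1,7,-8),\quad(9,11,-20),\quad(13,7,-20).$$

The pattern $\{A_h,B_{h'},C_i\}$ is full only if $gh+h'=\eta_i$, in which case it is $p_i$. The pattern $\{D_h,Y_i,C_{i'}\}$ is full only if $g^2(\nu_2(i)-h)=\eta_{i'}-\eta_i$. Both sides must then vanish, so the pattern is $q_i$ by (a). The primed cases are identical.

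In an optimal LP solution, let $\mu_i$ be the value of $p_i$. Items $C_i$, $Y_i$, and $C'_i$ force $q_i$, $q'_i$, and $p'_i$ to have values $1-\mu_i$, $\mu_i$, and $1-\mu_i$. Items $A_h$, $B_h$, and $D_h$ force $\mu_i+\mu_{i'}=1$ on every couple of every list. By (b), $\mu_i=1/2$ for $i\ne*$, and then also $\mu_*=1/2$. The solution is thus unique, and $P_{base}$ consists of the $8g$ full patterns.

**Proof of (ii).** Since $L$ is integer and the unique LP optimum is fractional, $z_{opt}\ge L+1$. We now build a packing with $L+1$ bins.

For $h=2,\dots,g$, choose one $i$ with $\nu_0(i)=h$, and pack $\{A_{h-1},B_h,C_i\}$ and $\{A'_{h-1},B'_h,C'_i\}$. Both have width $c+h-g-\nu_1(i)<c$.

For $h=1,\dots,g-1$, let $\{i,i'\}$ be couple $h$ of list 2. Pack $D_{h+1}$ and $Y_i$ with any unused $C$ item. Pack $D'_{h+1}$ and $Y_{i'}$ with any unused $C'$ item. These bins are feasible because two values of $\eta$ differ by less than $g^2$.

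We have used $4g-4$ bins. What remains is two items of each of the kinds $C,C',Y$, and one item of each of the other six kinds. Two bins of the form $\{C,C',Y\}$ and three bins with two items each complete a packing in $4g+1$ bins.

**Proof of (iii).** Fix $x$, and abbreviate $(x,0),(x,1),(x,2)$ to $0,1,2$. In the cyclic sequence $p_1,p_2,p_0,q_0,q_1$, any two consecutive patterns share an item that lies in no other pattern of $P_{base}$. At least three of these five patterns must therefore be selected. The same holds for their primed versions, and item $Y_2$ requires one of $q_2,q'_2$.

Each $x$ thus accounts for seven patterns. Items $C_*$ and $C'_*$ require two more. The total is at least $7\cdot3^k+2=L+3^k$.

**Proof of (iv).** By (5), each item other than the $C$ and $C'$ items has only one arc, which is standard and starts at 0. Item $C_i$ has the two arcs

$$(A_{\nu_0(i)},B_{\nu_1(i)},r)\qquad\text{and}\qquad(D_{\nu_2(i)},Y_i,r).$$

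Item $C'_i$ has two reflected arcs, whose endpoints all exceed $107M$. The LP solution puts flow 1 on each standard item arc and $1/2$ on each reflected one. Its load equals $2L$ everywhere, because all its patterns are full.

Consider an integer solution of value $z$. For each item, keep one unit of flow on one of its arcs and discard the rest. By Lemma 1, the resulting vector has load at most $2z$. Set $\chi_i=1$ if $C_i$ keeps its first arc and $\chi_i=-1$ otherwise. Let $T=\chi(J)$ and $\Delta=4(z-L)$. Subtracting the load of the LP solution gives, for $0\le t<107M$,

$$\Delta\ge\sum_{i\in J}\chi_i\Big([t\ge A_{\nu_0(i)}]+[t\ge B_{\nu_1(i)}]-[t\ge D_{\nu_2(i)}]\Big). \tag{7}$$

Let $S_\sigma(h)$ be the union of the first $h$ couples of list $\sigma$, for $h=0,\dots,g$. Evaluating (7) at $t=102M+gh$, $t=106M+h$, and $t=101M-g^2h-1$ gives, respectively,

$$\Delta\ge\chi(S_0(h))-T,\qquad\Delta\ge\chi(S_1(h)),\qquad\Delta\ge\chi(S_2(h))-T. \tag{8}$$

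The middle inequality with $h=0$ and $h=g$ shows that $\Delta\ge0$ and $\Delta\ge T$.

Apply Lemma 3 to $\psi(x)=\chi(\{x\}\times\mathbb Z_3)$. Its values are odd, and their sum is $T-\chi_*\ge T-1$. Each set $Q_\sigma\times\mathbb Z_3$ is an initial segment of list $\sigma$, so it differs from some $S_\sigma(h_\sigma)$ by at most one element. Adding the three inequalities (8) for $h_0,h_1,h_2$, we obtain

$$\begin{aligned}
3\Delta&\ge k+2+\min\{T-1,\,2T-2\}-3-2T\\
&=k-1+\min\{-T-1,\,-2\}\\
&\ge k-3-\Delta .
\end{aligned}$$

Hence $z-L=\Delta/4\ge(k-3)/16$. □
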